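# On the normal approximation of the domination number for random class cover catch digraphs on the line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the domination number of the class cover catch digraph of two independent i.i.d. samples on the real line. The sample sizes are arbitrary, and so are the two distributions, provided they share no atom. Our main result is that, whenever the standard deviation $\sigma$ is positive, the Kolmogorov distance from the standardized domination number to the normal law lies between two absolute constant multiples of $1/(1+\sigma)$. We also approximate the probability mass function to within $O(\sigma^{-2})$ in two cases: uniform data with any sample sizes $n,m\ge2$, and overlapping densities with large, comparable sample sizes.

*Keywords:* Random digraph; Domination number; Berry–Esseen bound; Local limit theorem

## 1. Class cover catch digraphs

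Let $\mathscr X=\{X_1,\dots,X_n\}$ and $\mathscr Y=\{Y_1,\dots,Y_m\}$, with $n,m\ge1$, be real-valued observations from two classes. The *ball* of $X_j$ is the largest open interval centered at $X_j$ that avoids $\mathscr Y$. The class cover problem asks how few of these balls suffice to cover $\mathscr X$. Priebe et al. (2001) recast it as a problem about a digraph.

**Definition.** The *class cover catch digraph*, or *$\mathscr C_{n,m}$-graph*, has one vertex for each $X_j$. It has an arc from $X_j$ to $X_l$ when $|X_j-X_l|<\min_{Y\in\mathscr Y}|X_j-Y|$.

We call the digraph *$\mathscr I(\mathbb R)$-random* if all observations are independent, the $X_j$ have a common law $F_X$, the $Y_j$ have a common law $F_Y$, and these two laws share no atom. The laws may be discrete or singular, and they may depend on $n$ and $m$. If both are uniform on the same bounded interval, the digraph is *$\mathscr U(\mathbb R)$-random*.

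## 2. The domination number of a random $\mathscr C_{n,m}$-graph

**Definition.** The *domination number* $\gamma$ is the least number of vertices whose balls cover $\mathscr X$. We write $\mu$ for its mean and $\sigma^2$ for its variance.

The main theorem of Priebe et al. (2001, Theorem 3) gives the mass function of $\gamma$ in the $\mathscr U(\mathbb R)$ case, as a sum over all allocations of $\mathscr X$ to the intervals determined by $\mathscr Y$. Ceyhan (2008) extended these calculations to non-uniform data and found limits with $m$ fixed. Laws of large numbers are due to DeVinney and Wierman (2002), Wierman and Xiang (2008) and, in higher dimensions, Ceyhan et al. (2021). The closest earlier result is the central limit theorem of Xiang and Wierman (2009), which treats uniform data with proportional sample sizes. We know of no earlier error bound for the normal approximation, even in that case.

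Theorem 1 below finds the exact order of this error, $1/(1+\sigma)$, for every $\mathscr I(\mathbb R)$-random digraph with $\sigma>0$. Within this class, therefore, $\gamma$ is asymptotically normal if and only if its variance diverges. The theorem also approximates the mass function, up to a periodicity term that we bound in two cases in Section 3.2.

Results that need only a large variance are known for occupancy counts (Englund, 1981; Hwang and Janson, 2008) and for uniformly elliptic Markov chains (Dolgopyat and Hafouta, 2023). We borrow several ideas. Blocks of bounded variance come from the last of these works. Conditioning a Poisson model by Fourier inversion, after regressing on the sample size, is classical (see Holst, 1979). The differential equation for the characteristic function follows Tikhomirov (1980), and we derive it from a resampling identity in the spirit of Chatterjee (2008).

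## 3. $\mathscr I(\mathbb R)$-random $\mathscr C_{n,m}$-graphs

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\bar Z:=Z-EZ$, and $\|\cdot\|_r$ for the $L^r$ norm. We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1): a function $G$ of independent coordinates satisfies
$$\operatorname{Var}G\le\sum_jE\operatorname{Var}(G\mid\text{all coordinates but the }j\text{th})\le\sum_jE(G-G_j)^2$$
whenever each $G_j$ is a function of the coordinates other than the $j$th.

We first remove atoms and pass to Poisson samples. Let $\nu$ be the measure $nF_X+mF_Y$. On $\Omega:=(0,n+m)$ define the nondecreasing map $q(x):=\inf\{z:\nu((-\infty,z])\ge x\}$. Let $\lambda_X$ and $\lambda_Y$ be the measures on $\Omega$ with Lebesgue densities $\frac{d(nF_X)}{d\nu}\circ q$ and $\frac{d(mF_Y)}{d\nu}\circ q$. They have no atoms, and $q$ carries them to $nF_X$ and $mF_Y$.

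Take independent Poisson processes of *$X$-points* and *$Y$-points* on $\Omega$ with these intensities. Let $N(I)$ and $M(I)$ count them in a set $I$, and put $N:=N(\Omega)$, $M:=M(\Omega)$. Given $N=n$ and $M=m$, their images under $q$ are distributed as $\mathscr X$ and $\mathscr Y$. Almost surely no $X$-point has the same image as a $Y$-point. Through Lemma 5, $P$ and $E$ refer to this Poisson model, while $\mu$ and $\sigma$ keep their meaning for fixed sample sizes.

A *gap* is the interval between consecutive $Y$-points $y<y'$. Its *cost* is the number of balls needed to cover the images of its $X$-points. Its *left half* is the part where $q\le(q(y)+q(y'))/2$, and the rest is its *right half*.

In the left half the ball of $x$ is $(q(y),2q(x)-q(y))$, which grows with $x$. The right half is symmetric. So, as in Lemma 2 of Priebe et al. (2001), only the last $X$-point of the left half and the first of the right half are needed as centers. One of them suffices exactly when its ball contains the images of the first and last $X$-points of the gap. This gives the first of two facts that we use repeatedly. The second is standard.

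**(F1)** The cost of a gap is at most 2. It is determined by the endpoints of the gap and the first and last $X$-points of each half.

**(F2)** For a Poisson process with atomless intensity on an interval, the intensity mass outside the span of its points is stochastically at most the sum of two independent standard exponentials. Given the first and last points, the others form a Poisson process between them.

For an interval $I$, let $\Gamma(I)$ be the total cost of the gaps with both endpoints in $I$. Then $\Gamma(I)\le\min(N(I),2M(I))$. Put
$$\gamma:=\Gamma(\Omega)+1\{\text{the first point is an }X\text{-point}\}+1\{\text{the last point is an }X\text{-point}\}.\tag{1}$$
When $M\ge1$, this is the domination number.

**Lemma 1.** (a) *Adding or deleting one point changes $\Gamma(I)$ by at most 4.*

(b) *If $I$ is partitioned into intervals $I_1,\dots,I_k$, then $D:=\Gamma(I)-\sum_j\Gamma(I_j)$ satisfies $0\le D\le2(k-1)$ and $\operatorname{Var}D\le4k$. Any change of the points within one $I_j$ changes $D$ by at most 4.*

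(c) $\operatorname{Var}\Gamma(\Omega)\le25\min(n,m)$.

**Proof.** A new point alters, splits or creates at most one gap, which gives (a).

In (b), $D$ is the total cost of the *crossing* gaps, those with endpoints in two different $I_j$. There are at most $k-1$ of them. At most two have closure meeting a given $I_j$, and the others do not depend on the points in $I_j$. So, given the points outside $I_j$, the variable $D$ ranges over an interval of length 4. Efron–Stein gives $\operatorname{Var}D\le4k$.

For (c), cut $\Omega$ into $n$ intervals of $\lambda_X$-mass one. Then $E\Gamma(I_j)^2\le2$, so $\|\bar\Gamma(\Omega)\|_2\le\sqrt{2n}+2\sqrt n$. Cutting into $m$ intervals of $\lambda_Y$-mass one gives the bound $\sqrt{8m}+2\sqrt m$ instead. □

We now remove the fluctuation caused by the random sample sizes. Let $a:=\operatorname{Cov}(\Gamma(\Omega),N)/n$ and $b:=\operatorname{Cov}(\Gamma(\Omega),M)/m$, and define
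$$S(I):=\bar\Gamma(I)-a\bar N(I)-b\bar M(I),\qquad s(I):=\|S(I)\|_2,\qquad s:=s(\Omega),\qquad K:=1+s^2.$$
Then $S(\Omega)$, $N$ and $M$ are uncorrelated, and Lemma 1(c) gives
$$|a|,|b|\le5,\qquad K\le26\min(n,m).\tag{2}$$
One point changes $S(I)$ by at most 9. In particular $s(I)$ is continuous in the endpoints of $I$. For real $t,u,v$, put
$$W(I):=tS(I)+u\bar N(I)+v\bar M(I),\qquad J:=Kt^2+nu^2+mv^2.$$
By Lemma 1(b), every partition of $I$ into $k$ intervals satisfies
$$\Big|\,\|W(I)\|_2-\Big(\sum_j\|W(I_j)\|_2^2\Big)^{1/2}\Big|\le2|t|\sqrt k.\tag{3}$$
Taking $(t,u,v)=(1,0,0)$ and $k\le3$ shows that $s(I')\le s(I)+4$ for every subinterval $I'$ of $I$.

**Lemma 2.** (a) *For every interval $I$ we have $\|W(I)\|_8\le Cw(I)$, where*
$$w(I)^2:=t^2(1+s(I)^2)+u^2(1+\lambda_X(I))+v^2(1+\lambda_Y(I)).$$

(b) *If $I$ is partitioned into $k$ intervals, of which at least $k-1$ have $s(I_j)\ge h\ge4$, then $k\le1+16s(I)^2/h^2$.*

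(c) *For every integer $k\ge1$, there is a partition of $\Omega$ into at most $18k$ intervals, all of whose subintervals $I$ satisfy*
$$\lambda_X(I)\le n/k,\qquad\lambda_Y(I)\le m/k,\qquad s(I)\le8+s/\sqrt k.\tag{4}$$

**Proof.** (a) By the usual Poisson moment bounds, it suffices to show that $\|S(I)\|_8\le C(1+s(I))$. We adapt Ottaviani's stopping argument. Write $I=(\alpha,\beta]$ and $h:=2s(I)+8$. By Chebyshev's inequality, $P[|S(I')|>h]\le1/4$ for every subinterval $I'$. By Lemma 1(b), $S$ is additive over two adjacent intervals up to an error of 2.

Fix $\alpha'\in[\alpha,\beta]$ and stop at the first $x\le\beta$ with $|S((\alpha',x])|\ge2h+3$. If we stop, the strong Markov property gives $|S((\alpha',\beta])|>h$ with conditional probability at least $3/4$. So we stop with probability at most $1/3$. Since jumps are at most 9, restarting at successive passage times gives
$$P\Big[\sup_{x\in I}|S((\alpha,x])|>l(2h+14)\Big]\le3^{-l},\qquad l=1,2,\dots,$$
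and the moment bound follows.

(b) For $k\ge2$, (3) gives $h\sqrt{k-1}\le s(I)+2\sqrt k\le s(I)+\frac34h\sqrt{k-1}$.

(c) Move from left to right, and cut whenever $s(\cdot)$ of the current interval reaches $4+s/\sqrt k$. By (b), this ends with at most $1+16k$ intervals. Then add $k-1$ equal-mass cuts for each of $\lambda_X$ and $\lambda_Y$. □

### 3.1. Main result

The main result rests on three lemmas about characteristic functions. The first says that they nearly satisfy the Gaussian differential equation.

**Lemma 3.** *For an interval $A\subset\Omega$, let $\chi_A:=Ee^{iW(A)}$ and $e_A:=\partial_t\chi_A+\operatorname{Cov}(S(A),W(A))\chi_A$. For all real $t,u,v$,*
$$|e_A|\le C(1+J),\qquad|\partial_te_A|\le C\sqrt K(1+J).$$

**Proof.** Write $S,W,\Gamma$ for $S(A),W(A),\Gamma(A)$.

*Blocks.* Cut $A$ from left to right into blocks $B_1,\dots,B_k$. End a block as soon as both $\lambda_Y(B_j)\ge1$ and $s(B_j)\ge4$, or when $A$ is exhausted. Lemma 2(b) and (3) give $k\le CK$ and $\sum_js(B_j)^2\le CK$.

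Call a block *thin* if $\lambda_Y(B_j)\le1$, and let $H$ be the union of the thin blocks. By continuity, every other block has $s(B_j)\le4$. On a thin block, $S(B_j)+a\bar N(B_j)=\bar\Gamma(B_j)-b\bar M(B_j)$ has $L^8$ norm at most $C$, because $\Gamma(B_j)\le2M(B_j)$. Hence $a^2\lambda_X(B_j)\le2s(B_j)^2+C$ for thin blocks. With $w_j:=w(B_j)$ and (2), we obtain
$$\sum_jw_j^2\le CJ,\qquad a^2\lambda_X(H)\le CK.\tag{5}$$

*A covariance identity.* For a function $G$ of the points, let $G^{(j)}$ be its value after the points in $B_j$ are replaced by an independent copy. Let $\nabla_xG$ be its increment when an $X$-point is added at $x$. Put $S':=S+a\bar N(H)$ and
$$\Delta_j:=E[S'-S'^{(j)}\mid\text{the points in }B_1,\dots,B_j],\qquad\omega_j:=W-W^{(j)}.$$
Lemmas 1(b) and 2(a), together with the bound for thin blocks, give $\|\Delta_j\|_8\le C$ and $\|\omega_j\|_8\le Cw_j$.

The $\Delta_j$ are the martingale differences of $S'$, and $E[\Delta_jG^{(j)}]=0$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives $E[\bar N(H)G]=\int_HE\nabla_xG\,d\lambda_X$. Therefore, for $G=W$ and for $G=e^{iW}$,
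$$E[SG]=\sum_jE[\Delta_j(G-G^{(j)})]-a\int_HE\nabla_xG\,d\lambda_X.$$
Define
$$T:=\sum_j\Delta_j\omega_j-a\int_H\nabla_xW\,d\lambda_X,$$
$$U:=\sum_j\Delta_j(1-e^{-i\omega_j}-i\omega_j)-a\int_H(e^{i\nabla_xW}-1-i\nabla_xW)\,d\lambda_X.$$
The two choices of $G$ give $\operatorname{Cov}(S,W)=ET$ and $E[Se^{iW}]=E[(iT+U)e^{iW}]$. Thus
$$e_A=E[(iU-\bar T)e^{iW}].\tag{6}$$

*The size of $U$.* We have $\nabla_xW=u-at+t\nabla_x\Gamma$ and $|\nabla_x\Gamma|\le2$. By (F1), $\nabla_x\Gamma=0$ unless $x$ becomes the first or last $X$-point of a half of a gap. At most $M(B_j)+1$ gaps meet $B_j$. Conditioning on the $Y$-points and using (F2), we get the first of the following bounds, and the second then follows from (5):
$$\Big\|\int_{B_j\cap H}|\nabla_x\Gamma|\,d\lambda_X\Big\|_4\le C,\qquad\Big\|\int_H(\nabla_xW)^2d\lambda_X\Big\|_2\le CJ.\tag{7}$$
Since $\|\Delta_j\omega_j^2\|_2\le Cw_j^2$, it follows that $\|U\|_2\le CJ$.

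*The variance of $T$.* Up to a nonrandom term, $T$ is the sum of
$$T_j:=\Delta_j\omega_j-at\int_{B_j\cap H}\nabla_x\Gamma\,d\lambda_X,\qquad\text{where }\|T_j\|_4\le Cw_j.$$
Let $\mathcal E_{j,r}$ be the event that, on each side of $B_j$, either there are at most $r$ blocks or one of the nearest $r$ blocks contains a $Y$-point. Every block but the last has $\lambda_Y$-mass at least one, so $P[\mathcal E_{j,r}^c]\le2e^{-r}$.

A change in $B_j$ affects no gap beyond the nearest $Y$-points outside $B_j$. Hence $T_j1_{\mathcal E_{j,r}}$ depends only on the blocks $j-r,\dots,j+r$ and the copy of block $j$. (In $\Delta_j$ the blocks to the right are integrated out, so only the condition on the left is needed.) These truncations of $T_j$ and $T_l$ are independent when $|j-l|>2r$. By Hölder's inequality, truncation changes $T_j$ by at most $Cw_je^{-r/4}$ in $L^2$. So $|\operatorname{Cov}(T_j,T_l)|\le Cw_jw_le^{-|j-l|/8}$, and (5) gives $\operatorname{Var}T\le CJ$. Now (6) yields the bound on $|e_A|$.

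*The derivative.* The quantities $T$, $\omega_j$ and $\nabla_xW$ are linear in $(t,u,v)$. Their $t$-derivatives are therefore their values at $(1,0,0)$, where $J=K$. In particular $\|\partial_t\bar T\|_2\le C\sqrt K$. Also
$$|\partial_tU|\le\sum_j|\Delta_j\,\omega_j\,\partial_t\omega_j|+|a|\int_H|\nabla_xW|\,|\partial_t\nabla_xW|\,d\lambda_X.$$
By (5), (7) and Cauchy–Schwarz, $\|\partial_tU\|_1\le C\sqrt{JK}$. Differentiating (6) and using $\|S\|_2\le C\sqrt K$ completes the proof. □

Now fix a partition given by Lemma 2(c) with $k=100$. Call its members $A_p$ the *segments*; there are at most 1800 of them. Put
$$\chi_p:=\chi_{A_p},\qquad S^*:=\sum_pS(A_p),\qquad W^*:=\sum_pW(A_p),\qquad D_0:=\gamma-\sum_p\Gamma(A_p).$$
By (1) and Lemma 1(b), $|D_0|\le C$ and $|S^*-S(\Omega)|\le C$.

**Lemma 4.** *There is an absolute constant $t_0\in(0,1)$ such that, for $|t|\le t_0$, $|u|,|v|\le\pi$ and every $p$,*
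$$\prod_{r\ne p}|\chi_r|\le Ce^{-cJ},\qquad\big|E[(e^{itD_0}-1)e^{iW^*}]\big|\le C|t|e^{-cJ}.$$

**Proof.** Both bounds are trivial for bounded $J$, so assume that $J$ exceeds a large absolute constant. We shall choose an integer $k\ge\max(1800,cJ)$. Superimpose the partition of Lemma 2(c) for this $k$ on the segments. This gives at most $19k$ *pieces* $I_j$, each satisfying (4).

*Revealing the crossing gaps.* Reveal the first and last $Y$-points of each piece, or the fact that it has none. This identifies the crossing gaps. Cut the pieces further at the endpoints of the halves of these gaps, obtaining at most $76k$ cells. Reveal the first and last $X$-points of each cell in the same way. Let $\mathcal G$ be the resulting $\sigma$-field.

By (F1), the costs of all crossing gaps are $\mathcal G$-measurable, and so is $D_0$. By (F2), the configurations in the pieces are independent given $\mathcal G$. Put $g_j:=|E[e^{iW(I_j)}\mid\mathcal G]|\le1$. Both assertions then follow from
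$$E\prod_{j:\,I_j\not\subset A_p}g_j\le Ce^{-cJ}.\tag{8}$$

Call the part of a piece outside the span of its $Y$-points *$Y$-explored*, and the part of a cell outside the span of its $X$-points *$X$-explored*. Let $Z_j$ be the number of revealed points in $I_j$, plus the $\lambda_Y$-mass of its $Y$-explored part, plus the $\lambda_X$-mass of its $X$-explored part. By (F2), $\sum_jZ_j$ is stochastically at most $190k$ plus a sum of $190k$ independent standard exponentials. Hence
$$P\Big[\sum_jZ_j>760k\Big]\le2^{190k}e^{-285k}\le e^{-k}.$$
To prove (8), it suffices to show that when $\sum_jZ_j\le760k$, at least $ck$ pieces outside $A_p$ have $g_j\le1-c$.

Delete the revealed points, and fill the explored parts with fresh Poisson points of the corresponding type. The new configuration has the original law and is independent of $\mathcal G$. Given $\mathcal G$, the expected number of points deleted or added in $I_j$ is $Z_j$. Therefore
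$$g_j\le|Ee^{iW(I_j)}|+(9|t|+|u|+|v|)Z_j,\tag{9}$$
and $E[|S(I_j)|\mid\mathcal G]\le s(I_j)+9Z_j$. The unrevealed counts are conditionally Poisson, and $u^2/5\le1-\cos u\le2$ on $[-\pi,\pi]$. So, with $R_j:=u^2\lambda_X(I_j)+v^2\lambda_Y(I_j)$, we also have
$$g_j\le\exp(2Z_j-R_j/5)+|t|(s(I_j)+9Z_j).\tag{10}$$

Put $R:=nu^2+mv^2$. We choose absolute constants in this order: $L$ large, $\Lambda\ge1$ large, $\delta$ small, $t_0$ small.

*Case 1: $R\ge\Lambda Kt^2$.* Take $k:=\lfloor R/L\rfloor$, so that $k\ge R/(2L)\ge J/(4L)$. Each $R_j$ is at most $R/k$, and the $R_j$ of the pieces outside $A_p$ sum to at least $0.99R$. Those below $R/(38k)$ contribute at most $R/2$. So at least $0.49k$ pieces outside $A_p$ have $R_j\ge L/38$. At most $k/4$ pieces have $Z_j>3040$. By (4) and (10), at least $k/5$ pieces outside $A_p$ satisfy
$$g_j\le e^{6080-L/190}+\sqrt{2L/\Lambda}+Ct_0\le\tfrac12.$$

*Case 2: $R<\Lambda Kt^2$.* By (2), $|u|,|v|\le\sqrt{26\Lambda}\,t_0$. Take $k:=\lceil J/\delta\rceil\le2J/\delta$. For small $t_0$, Lemma 2(a) and (4) give $\|W(I_j)\|_8^2\le C_1\delta$, where $C_1$ does not depend on $\delta$. Moreover
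$$\|W(\Omega)\|_2^2=J-t^2,\qquad\|W(A_p)\|_2\le8|t|+\sqrt{3J}/10.$$
Apply (3) to $\Omega$ and to $A_p$. For small $t_0$ its error term is at most $\sqrt J/100$. Since $J$ is large, we obtain
$$\sum_{j:\,I_j\not\subset A_p}\|W(I_j)\|_2^2\ge J/2\ge k\delta/4.$$
Terms below $\delta/152$ contribute at most $k\delta/8$. So at least $k/(8C_1)$ pieces outside $A_p$ have $\|W(I_j)\|_2^2\ge\delta/152$. For these pieces, Taylor's formula gives
$$|Ee^{iW(I_j)}|\le1-\delta/304+(C_1\delta)^{3/2}/6\le1-\delta/400.$$
At least half of them have $Z_j\le12160C_1$. For those, (9) gives $g_j\le1-\delta/800$ once $t_0$ is small. □

We return to fixed sample sizes. Write $E_0$ for expectation given $N=n$ and $M=m$.

**Lemma 5.** *We have $|\sigma-s|\le C$, and*
$$\big|E_0e^{it(\gamma-\mu)}-e^{-\sigma^2t^2/2}\big|\le C|t|e^{-c\sigma^2t^2}\qquad\text{for }|t|\le t_0.$$

**Proof.** Let $\chi:=Ee^{iW^*}=\prod_p\chi_p$ and $\theta:=\operatorname{Cov}(S^*,W^*)-s^2t$. Recall that $|S^*-S(\Omega)|\le C$ and that $S(\Omega)$ is uncorrelated with $N$ and $M$. Hence $|\theta|\le C\sqrt J$ and $|\partial_t\theta|\le C\sqrt K$. By independence of the segments,
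$$\eta:=\partial_t\chi+s^2t\chi=-\theta\chi+\sum_pe_{A_p}\prod_{r\ne p}\chi_r.$$
Lemmas 3 and 4 give $|\eta|\le Ce^{-cJ}$ for $|t|\le t_0$ and $|u|,|v|\le\pi$.

At $t=0$, the $\chi_r$ are characteristic functions of centered Poisson counts. Any product of all but at most two of them then has modulus at most $e^{-0.98J/5}$. Also $|\partial_t\chi_r|\le C\sqrt K$. So Lemma 3 gives $|\partial_t\eta|\le C\sqrt Ke^{-cJ}$ at $t=0$.

For integrable $G$, Fourier inversion gives
$$E_0G=\frac1{4\pi^2P[N=n]P[M=m]}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}E[Ge^{i(u\bar N+v\bar M)}]\,du\,dv.\tag{11}$$
The prefactor is at most $C\sqrt{nm}$, while $\iint e^{-cJ}du\,dv\le Ce^{-cKt^2}/\sqrt{nm}$. Put $\psi(t):=E_0e^{itS^*}$ and $\varepsilon(t):=\psi'(t)+s^2t\psi(t)$. Integrating the bounds on $\eta$, we get
$$|\varepsilon(t)|\le Ce^{-cKt^2}\quad(|t|\le t_0),\qquad|\varepsilon'(0)|\le C\sqrt K.$$

Now $\varepsilon(0)=iE_0S^*$ and $\varepsilon'(0)=s^2-E_0(S^*)^2$. So under $E_0$ the variable $S^*$ has mean $O(1)$ and standard deviation $s+O(1)$. On the conditioning event, $S^*=\gamma-D_0-\mu^*$, where $\mu^*:=\sum_pE\Gamma(A_p)$. Thus $|\mu-\mu^*|\le C$ and $|\sigma-s|\le C$.

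Solving the differential equation for $\psi$, with $c\le1/2$, gives
$$|\psi(t)-e^{-s^2t^2/2}|=\Big|\int_0^te^{-s^2(t^2-\tau^2)/2}\varepsilon(\tau)\,d\tau\Big|\le C|t|e^{-cs^2t^2}.$$
By (11) and the second bound of Lemma 4, the same estimate holds for $|E_0e^{it(\gamma-\mu^*)}-\psi(t)|$.

It remains to change the parameters. Since $s^2\ge\sigma^2/2-C$, these errors are at most $C|t|e^{-c\sigma^2t^2}$. Replacing $\mu^*$ by $\mu$ multiplies the characteristic function by $1+O(|t|)$. Finally,
$$|e^{-s^2t^2/2}-e^{-\sigma^2t^2/2}|\le C(1+\sigma)t^2e^{-\sigma^2t^2/4}\le C|t|e^{-\sigma^2t^2/8}.\qquad\square$$

From now on, $P$ and $E$ refer to the original samples. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. With $t_0$ from Lemma 4, define
$$\rho:=\sup_{t_0\le|t|\le\pi}|Ee^{it\gamma}|.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all $n,m\ge1$ and every $\mathscr I(\mathbb R)$-random $\mathscr C_{n,m}$-graph with $\sigma>0$, we have $\sigma^2\le C\min(n,m)$,*
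$$\frac c{1+\sigma}\le\sup_{x\in\mathbb R}\big|P[\gamma\le\mu+\sigma x]-\Phi(x)\big|\le\frac C{1+\sigma},\tag{12}$$
*and*
$$\sup_{d\in\mathbb Z}\Big|P[\gamma=d]-\frac1\sigma\phi\Big(\frac{d-\mu}\sigma\Big)\Big|\le\frac C{\sigma^2}+\rho.\tag{13}$$
*In particular, along any sequence of such digraphs, $(\gamma-\mu)/\sigma$ converges in law to the standard normal if and only if $\sigma\to\infty$.*

**Proof.** The variance bound follows from (2) and Lemma 5.

By Esseen's smoothing inequality (Feller, 1971, Section XVI.3), the supremum in (12) is at most
$$\frac1\pi\int_{-t_0}^{t_0}\big|Ee^{it(\gamma-\mu)}-e^{-\sigma^2t^2/2}\big|\frac{dt}{|t|}+\frac C{\sigma t_0}.$$
By Lemma 5, this is at most $C/\sigma$. The supremum is also at most one, so the upper bound follows.

Since $\gamma$ is an integer, $P[\gamma\le\mu+\sigma x]$ is constant on an interval of length $1/\sigma$ containing $x=0$. Over that interval $\Phi$ increases by at least $c/(1+\sigma)$. This gives the lower bound.

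The two terms compared in (13) are
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-it(d-\mu)}Ee^{it(\gamma-\mu)}\,dt\qquad\text{and}\qquad\frac1{2\pi}\int_{\mathbb R}e^{-it(d-\mu)}e^{-\sigma^2t^2/2}\,dt.$$
By Lemma 5, their parts over $|t|\le t_0$ differ by at most $C/\sigma^2$. The remaining parts are at most $\rho$ and $C/\sigma^2$, respectively.

The last assertion follows from (12), since weak convergence to $\Phi$ is equivalent to uniform convergence of the distribution functions. □

### 3.2. The mass function for uniform data and for overlapping densities

To bound $\rho$ we locate independent two-valued summands in $\gamma$. This is a familiar device in local limit theory (see Penrose and Peres, 2011).

**Lemma 6.** *Suppose that, given some $\sigma$-field, $\gamma$ is a sum of independent variables, and that $V$ of them take values in $\{1,2\}$ with both probabilities at least $\epsilon>0$. If $EV>0$ and $\operatorname{Var}V\le\kappa EV$, then $\sigma^2\ge cEV$ and $\rho\le C/EV$. Here $c$ and $C$ depend only on $\epsilon$ and $\kappa$.*

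**Proof.** Each of the $V$ summands has conditional variance at least $\epsilon/2$. For $t_0\le|t|\le\pi$, its conditional characteristic function has modulus at most $e^{-c}$. Hence $\sigma^2\ge\epsilon EV/2$, and Chebyshev's inequality gives $\rho\le Ee^{-cV}\le e^{-cEV/2}+4\kappa/EV$. □

**Corollary 1.** *For a $\mathscr U(\mathbb R)$-random $\mathscr C_{n,m}$-graph with $n,m\ge2$, put $h:=mn^2/(n+m)^2$. Then $ch\le\sigma^2\le Ch$ and*
$$\sup_{d\in\mathbb Z}\Big|P[\gamma=d]-\frac1\sigma\phi\Big(\frac{d-\mu}\sigma\Big)\Big|\le\frac Ch.$$
*The standardized domination number is asymptotically normal if and only if $m\to\infty$ and $n^2/m\to\infty$.*

**Proof.** Condition on $\mathscr Y$ and on the numbers of $X_j$ in the $m+1$ intervals that it determines. The contributions of these intervals to $\gamma$ are then independent. By Lemma 3 of Priebe et al. (2001), a gap holding $k\ge1$ observations has cost one with probability $\frac59+\frac49\,4^{-(k-1)}$. For $k\ge2$ this lies in $[\frac59,\frac23]$.

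Let $V$ count the gaps holding at least two observations. The vector of counts is uniform over its $\binom{n+m}n$ possible values. So each of the $m-1$ gaps is counted with probability
$$p=\frac{n(n-1)}{(n+m)(n+m-1)}.$$
Two given gaps are both counted with probability $p\,\frac{(n-2)(n-3)}{(n+m-2)(n+m-3)}\le p^2$. Hence $EV\ge h/4$ and $\operatorname{Var}V\le EV$. Lemma 6 gives $\sigma^2\ge ch$ and $\rho\le C/h$.

If $n\ge m$, Theorem 1 gives $\sigma^2\le Cm\le Ch$. If $n<m$, we use Efron–Stein, noting that any single deletion changes $\gamma$ by a bounded amount. Deleting $X_j$ lowers $\gamma$ by exactly one unless a neighbor of $X_j$ in the pooled ordering belongs to $\mathscr X$. This has probability at most $2n/m$. Deleting $Y_j$ leaves $\gamma$ unchanged unless the two adjoining intervals together hold at least two members of $\mathscr X$. This has probability at most $3n^2/m^2$. So $\sigma^2\le Cn^2/m\le Ch$.

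Finally, $h$ lies within a factor 4 of $\min(m,n^2/m)$, and Theorem 1 applies. □

**Corollary 2.** *Fix $\alpha\ge1$ and laws $F_X,F_Y$ with densities $f_X,f_Y$ whose product is positive on a set of positive measure. For the corresponding $\mathscr I(\mathbb R)$-random $\mathscr C_{n,m}$-graphs with $1/\alpha\le m/n\le\alpha$ and $n$ sufficiently large, $cn\le\sigma^2\le Cn$ and*
$$\sup_{d\in\mathbb Z}\Big|P[\gamma=d]-\frac1\sigma\phi\Big(\frac{d-\mu}\sigma\Big)\Big|\le\frac Cn.$$
*Here the constants and the threshold for $n$ depend on $f_X$, $f_Y$ and $\alpha$.*

**Proof.** Choose $\epsilon>0$ so that the set $Q$ where both densities lie in $(\epsilon,1/\epsilon)$ has positive measure. Divide each interval $[l/n,(l+1)/n)$, $l\in\mathbb Z$, into seven equal parts. Call the interval *regular* if, on every part, the averages of both densities lie in $(\epsilon,1/\epsilon)$. By Lebesgue's differentiation theorem, almost every point of $Q$ lies in a regular interval for all large $n$. By Fatou's lemma, there are then at least $cn$ regular intervals for large $n$.

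Call a regular interval *active* if it contains exactly four observations: a $Y$ in part 1, a $Y$ in part 7, an $X$ in part 2, and a second $X$ in part 3 or part 6. Each regular interval is active with probability at least $c$. So the number $V$ of active intervals has $EV\ge cn$. Moving one observation changes $V$ by at most 2, and Efron–Stein gives $\operatorname{Var}V\le Cn$.

The gap inside an active interval costs one if the second $X$ is in part 3, and two if it is in part 6. Condition on all the data except the position of each such second $X$ within the union of these two parts. The $V$ costs are then independent, and each takes both values with probability at least $\epsilon^2/2$. The rest of $\gamma$ is fixed. Now apply Lemma 6 and Theorem 1. □

## 4. Discussion

The term $\rho$ cannot be dropped from (13). Let $F_Y$ be uniform on $\{1,\dots,m\}$, and let $F_X$ be uniform on the $2m$ points $j\pm\frac14$, $1\le j\le m$. Suppose that every atom of $F_X$ is sampled. A single ball covering the observations between two consecutive distinct $Y$-values would need its center within $\frac18$ of their midpoint, and no atom of $F_X$ lies there. So $\gamma$ is twice the number of distinct $Y$-values, a count whose variance is of order $m$. If $m\to\infty$ and $n$ grows fast enough, then $\sigma\to\infty$ while $\gamma$ is odd with probability $o(1/\sigma)$. The left side of (13) is then of order $1/\sigma$.

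Unlike the formula of Priebe et al. (2001), Theorem 1 is an approximation. It reduces the distribution to $\mu$ and $\sigma$, which we have not evaluated for general laws, and we have made no attempt to obtain good constants.

The proof is confined to the line. It depends on Lemma 1(b), by which a cut changes the total cost by a bounded amount. In higher dimensions a cut can meet an unbounded number of balls, and we do not know whether (12) extends to uniform data there.
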